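\documentclass[reqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\val}{val}

\title{A Finite-Core Formula for the Free Energy of\\ Spherical Spin Glasses with Arbitrary Disorder}
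\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the free energy and the ground state energy of mixed spherical $p$-spin models in which each layer has i.i.d.\ couplings with an arbitrary symmetric law, possibly depending on $N$. The only hypothesis is that the free energy per spin is tight, and we translate it into an explicit condition on the laws. Non-symmetric laws are covered under a centering condition.

The answer is the maximum of a TAP-type functional over vectors supported on a bounded set of sites, which we call a core. The disorder enters through its truncated variances, the energy of the core, and the length of the field that the core exerts on the other spins. We also bound the free energy on both sides by a deterministic variational problem over finite weighted hypergraphs.

For regularly varying disorder the best core is one monomial, and we recover the formula of Kim. Other laws produce two mechanisms that this formula does not contain: clusters of intersecting monomials, and hubs made of many small couplings.
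\end{abstract}

\tableofcontents

\section{Introduction}

The mean-field theory of spin glasses grew out of the model of Sherrington and Kirkpatrick \cite{SK} and its solution by Parisi \cite{Parisi}. In the spherical version, the energy is a random polynomial on a sphere of large dimension. If the coefficients are Gaussian, the free energy converges to the value predicted by Crisanti and Sommers \cite{CS}. This is a theorem of Talagrand \cite{Tal} and Chen \cite{Chen}.

How much of this survives a change of the disorder law? For Ising spins, universality holds under weak moment assumptions \cite{CH}. A spherical spin vector can put a positive fraction of its length on a few sites, which makes it far more sensitive to rare features of the disorder. Sawhney and Sellke \cite{SS} proved that the Gaussian value persists when the $p$-th layer has a fixed standardized law with tail $o(u^{-2p})$. Kim \cite{Kim26}, building on \cite{Kim25}, treated symmetric disorder in which each layer is regularly varying or has $2p$ moments. There the free energy is a one-dimensional maximum, in which one extreme monomial competes with a Gaussian bulk.

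Kim's formula rests on two properties of regularly varying laws: large couplings do not share indices, and the remaining couplings look the same from every site. Both can fail. If there are polynomially many large couplings, they form clusters. If a layer is diluted to logarithmic degree or below, some sites see many more couplings than the others. A fixed law with an irregular tail can do either of these things along a subsequence.

This paper gives one formula for all these cases. Write $H_N$ for the energy per spin on the unit sphere. We prove that the free energy is
\[
\max_{|S|\le k}\ \sup_{m\in\R^S,\ \norm m<1}\Big\{H_N(m)+V\big(\norm m^2,\norm{\nabla_{S^c}H_N(m)}^2\big)\Big\},
\]
up to an error that vanishes as $N\to\infty$ and then $k\to\infty$. Here $V(q,r)$ is a Gaussian free energy on a slice, in an external field of squared length $r$. The result holds for every finite mixture and every temperature, including zero. For symmetric laws it needs nothing beyond tightness of the free energy itself.

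\smallskip\noindent
\textbf{A conceptual summary.} The maximizing core can be of the following kinds, or a combination of them.
\begin{itemize}[leftmargin=2em]
\item \emph{Empty}: the free energy is the Gaussian one, as in \cite{SS}.
\item \emph{One monomial}: this is the regime of \cite{Kim25,Kim26}.
\item \emph{A cluster}: several large couplings share indices and gain energy together.
\item \emph{A hub}: the core has no energy of its own, but its field on the bulk is unusually long.
\end{itemize}

\smallskip\noindent
\textbf{Related work and connections.}

\smallskip
\textbf{Random matrices and tensors.}
For $p=2$ the ground state is an extreme eigenvalue. Outliers created by one entry at tail index four are described in \cite{Dia,Han}, and outliers created by one row of a sparse matrix in \cite{KS,ADK,TY}. Localized structures also govern the large deviations of sparse Wigner matrices \cite{AB}. For $p\ge3$ these spectral methods are not available. Recent work determines the injective norm of sparse or general i.i.d.\ tensors up to constant factors \cite{LP,ZZ,LL}. In particular, Lin and Lu \cite{LL} show that its mean is comparable to that of the largest fiber norm. For the symmetric tensors considered here, the pure zero-temperature case of our theorem gives the first-order asymptotics.

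\smallskip
\textbf{Origin of the methods.}
From \cite{SS} we take the covering of the sphere by subexponentially many delocalized slices, the Lindeberg comparison on each slice, and the observation that a field matters only through its length. The function $V$ is a generalized TAP correction in the sense of Subag \cite{Subag}, with the linear term kept. Removing a field by repeatedly slicing along it is an idea of the geometric TAP approach \cite{BK,Belius}. The separation of light and heavy terms goes back to Kahn and Szemer\'edi \cite{FKS}. The new ingredients are a bound with sharp constant on the gradient at all sparse vectors (Lemma~\ref{lem:key}) and the reduction from supports of size $o(N)$ to bounded supports (Proposition~\ref{prop:core}).

\section{Model, normalization, and main results}\label{sec:model}

\subsection{The mixed spherical model}

The letters $I,e,f$ denote multisets of indices in $[N]$. We write $|I|$ for the size counted with multiplicity, $I!$ for the product of the factorials of the multiplicities, and $x_I=\prod_{i\in I}x_i$. The multiset $e+i$ is $e$ with $i$ adjoined, and $I\subset S$ means that all indices of $I$ lie in $S$. We identify $\R^S$ with the vectors supported on $S$, and write $x_S$ and $\nabla_S$ for restrictions to $S$.

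Fix $P\ge2$. For $2\le p\le P$ let $X_{N,p}$ be a real random variable, and let $(X_I)$ be independent with $X_I$ distributed as $X_{N,|I|}$. Set
\[
H_N(x)=\sum_{2\le|I|\le P}A_Ix_I,\qquad A_I=\sqrt{|I|!/I!}\;X_I .
\]
With $\mu_N$ the uniform probability measure on the unit sphere of $\R^N$, put
\[
F_{N,\beta}=\frac1{\beta N}\log\int e^{\beta NH_N}\dd\mu_N\quad(0<\beta<\infty),\qquad F_{N,\infty}=\max_{\norm x=1}H_N(x).
\]
Mixture coefficients and normalizations are absorbed into the laws. The Gaussian model is $X_{N,p}\sim\mathcal N(0,\gamma_p^2/N)$. The model of \cite{Kim26} is $X_{N,p}=\gamma_pY_p/b_{N,p}$ with $Y_p$ a fixed variable, and the free energy there is $\beta F_{N,\beta}$.

\subsection{Extensive disorder}

\begin{defn}\label{def:E}
The disorder is \emph{extensive} if for each $p$:
\begin{enumerate}[label=(E\arabic*),leftmargin=3em]
\item $\lim_{K\to\infty}\limsup_{N\to\infty}N^p\,\bbP(|X_{N,p}|>K)=0$;
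\item for some $\lambda>0$ and all large $N$, $\ \bbE N^{\lambda\min(X_{N,p}^2,1)}\le1+N^{-1}\log N$;
\item $N^{p/2}\,\bbE[X_{N,p};|X_{N,p}|\le K]\to0$ for every sufficiently large $K$.
\end{enumerate}
Its \emph{bulk covariance} is $\xi(t)=\xi_N(t)=\sum_pv_{N,p}t^p$, where $v_{N,p}=N\,\bbE[X_{N,p}^2;|X_{N,p}|\le1]$.
\end{defn}

By (E2) the $v_{N,p}$ are bounded. For symmetric laws (E3) is automatic, and the definition says only that the model has been normalized.

\begin{prop}\label{prop:tight}
Let the laws be symmetric and $\beta\in(0,\infty]$. Then $(F_{N,\beta})_N$ is tight if and only if the disorder is extensive.
\end{prop}

\subsection{Gaussian free energy on a slice}

Let $\zeta(t)=\sum_{p=1}^P\zeta_pt^p$ with $\zeta_p\ge0$, and let $G_\zeta$ be the centered Gaussian polynomial on $\R^N$ with covariance $\zeta(\ip xy)/N$. For every $\beta\in(0,\infty]$ its free energy, normalized as above, converges in probability and in mean to a constant $\cP(\zeta;\beta)$; see \cite{Tal,Chen} and \cite[Theorem~1.3]{SS}. For $q\in[0,1)$ and $r\ge0$ define
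\begin{align*}
\xi_{q,r}(t)&=\xi\big(q+(1-q)t\big)-\xi(q)+\big(r-\xi'(q)\big)(1-q)t,\\
V(q,r)&=\frac1{2\beta}\log(1-q)+\cP(\xi_{q,r};\beta).
\end{align*}
The logarithmic term is zero when $\beta=\infty$. For Gaussian disorder, a fixed vector of squared length $q$ produces a field of squared length $\xi'(q)$. The variable $r$ allows other values.

\subsection{The finite-core functional}

\begin{defn}
For $S\subset[N]$ and $m\in\R^S$ with $\norm m<1$, set
\[
\Theta(S,m)=H_N(m)+V\big(\norm m^2,\norm{\nabla_{S^c}H_N(m)}^2\big),\qquad
\Phi_{N,k}=\max_{|S|\le k}\ \sup_m\ \Theta(S,m).
\]
\end{defn}

Cores have deterministic counterparts. A \emph{template} $\mathsf T$ of size $k$ consists of numbers $a_I\ge0$ and $r_e\ge0$, indexed by the multisets $I,e\subset[k]$ with $2\le|I|\le P$ and $1\le|e|\le P-1$. Its value is
\[
\val(\mathsf T)=\sup_{m\in[0,1]^k,\ \norm m<1}\Big\{\sum_I\sqrt{|I|!/I!}\;a_Im_I+V\Big(\norm m^2,\sum_e\frac{(|e|+1)!}{e!}\,r_em_e^2\Big)\Big\}.
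\]
Let $\Sigma_{N,p}$ be a sum of $N$ independent copies of $X_{N,p}^2$. For $\emptyset\ne S\subset[k]$, the quantity
\[
n_{\mathsf T}(S)=N^{|S|}\prod_{I\subset S}\bbP\big(|X_{N,|I|}|\ge a_I\big)\prod_{e\subset S}\bbP\big(\Sigma_{N,|e|+1}\ge r_e\big)
\]
plays the role of the expected number of copies of the part of $\mathsf T$ on $S$. Let $\Xi_{N,k}(\lambda)$ be the supremum of $\val(\mathsf T)$ over templates of size at most $k$ with $\min_Sn_{\mathsf T}(S)\ge\lambda$.

\subsection{Main theorems}

In all three theorems the disorder is extensive and $\beta\in(0,\infty]$ is fixed.

\begin{thm}[Finite-core formula]\label{thm:main}
For every fixed $k$ we have $F_{N,\beta}\ge\Phi_{N,k}-o_\bbP(1)$. For every $\eps>0$,
\[
\lim_{k\to\infty}\limsup_{N\to\infty}\bbP\big(|F_{N,\beta}-\Phi_{N,k}|>\eps\big)=0 .
\]
\end{thm}

\begin{thm}[Evaluation in terms of the laws]\label{thm:det}
Suppose the laws are symmetric. For every $\eps>0$ there are $k$ and $\lambda\in[1,\infty)$ such that, for all large $N$,
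\[
\bbP\big(\Xi_{N,k}(\lambda)-\eps\le F_{N,\beta}\le\Xi_{N,k}(1/\lambda)+\eps\big)\ge1-\eps .
\]
\end{thm}

When the large couplings are isolated and only the quadratic layer has hubs, the problem becomes two-dimensional. Put
\[
E_N(s)=\max_{2\le p\le P}\Big(\frac sp\Big)^{p/2}\max_{|I|=p}|A_I|,\qquad
w_N=\Big(\max_i\Big\{\sum_{j\ne i}A_{ij}^2-\max_{j\ne i}A_{ij}^2\Big\}-\xi''(0)\Big)_+ .
\]

\begin{thm}[One monomial and one hub]\label{thm:two}
Suppose that $\bbP(|X_{N,p}|>\kappa)\le N^{-p+o(1)}$ for all $p$ and $\kappa>0$, and that for some $c>0$
\begin{equation}\label{eq:four}
\bbE\min(X_{N,p}^4,1)\le N^{-1-c}
\end{equation}
for all $p\ge3$ and large $N$. Then
\begin{equation}\label{eq:two}
F_{N,\beta}=\sup_{0\le s\le q<1}\Big\{E_N(s)+V\big(q,\ \xi'(q)+(q-s)w_N\big)\Big\}+o_\bbP(1).
\end{equation}
If \eqref{eq:four} also holds for $p=2$, then $w_N\to0$ in probability.
\end{thm}

\begin{rem}[Regular variation]
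In \cite{Kim26}, $b_{N,p}$ is at least a constant times both $\sqrt N$ and the upper $N^{-p}$-quantile of $|Y_p|$. Potter's bounds, or Markov's inequality if $Y_p$ has $2p$ moments, give (E1), the tail hypothesis of Theorem~\ref{thm:two}, and
\[
\bbE\min(X_{N,p}^2,1)=O(1/N),\qquad\bbE\min(X_{N,p}^4,1)\le N^{-2+o(1)}.
\]
These imply (E2), since $N^{\lambda y}\le1+\lambda y\log N+y^2N^\lambda\log^2N$ for $\lambda,y\in[0,1]$. So $w_N\to0$, we may take $s=q$, and \eqref{eq:two} is the main formula of \cite{Kim26}.
\end{rem}

\begin{rem}[Hubs]
Replace the quadratic layer in the previous remark by the variable that equals $\pm a(\log\log N/(2\log N))^{1/2}$ with total probability $1/N$ and is zero otherwise. Its largest coupling and its bulk variance both tend to zero, so it contributes to neither term of the formula in \cite{Kim26}. But the maximum degree of the random graph $G(N,1/N)$ is asymptotic to $\log N/\log\log N$, so $w_N\to a^2$. By \eqref{eq:two}, this layer makes the free energy arbitrarily large as $a$ grows. A fixed law with sufficiently separated atoms, suitably normalized, reproduces the example along a subsequence.

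As a check, take $\xi(t)=t^2/2$ and $\beta=\infty$, so that $V(q,r)=\sqrt{(1-q)(1-q+r)}$. If $E_N\to0$ and $1+w_N\to\alpha\ge2$, then \eqref{eq:two} gives the eigenvalue $2F_{N,\infty}\to\alpha/\sqrt{\alpha-1}$ of \cite{ADK,TY}.
\end{rem}

\begin{rem}[Clusters]
The two bounds in Theorem~\ref{thm:det} differ only through templates with $\min_Sn_{\mathsf T}(S)$ of order one. This gap cannot be closed in general, because the limit in \cite{Kim26} is random. For an example where it closes, let $X_{N,p}$ be a random sign with probability $N^{-\theta}$ and $\mathcal N(0,\gamma_p^2/N)$ otherwise, with $\theta>1$ irrational. Up to $o(1)$ changes of their entries, templates then record only which couplings are signs. Each $n_{\mathsf T}(S)$ is of order $N^{i-j\theta}$ with integers $i\ge1$, $j\ge0$, and so tends to $0$ or $\infty$. Hence $F_{N,\beta}$ converges to a constant, a supremum over finite hypergraphs whose edges may intersect.
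\end{rem}

\section{Background: Gaussian theory and moment bounds}

\subsection{A recursion for the slice free energy}

We do not need the explicit Crisanti--Sommers expression for $\cP$. Besides its existence, we use the standard fact that the Lipschitz constant of $G_{t^p}$ on the unit ball is at most $C_p$, in expectation and with probability tending to one. Writing $G_\zeta=\sum_p\sqrt{\zeta_p}\,G_{t^p}$ shows that the mean free energy is $\frac12$-H\"older in $\zeta$, uniformly in $N$ and $\beta$. So it converges uniformly on bounded sets of coefficients. Jensen's inequality gives $\cP\ge0$. By rotation invariance, the linear part of $G_\zeta$ may be replaced by $\ip gx$ for any $g$ independent of the other parts with $\norm g^2\to\zeta_1$.

\begin{lem}[Slicing along the field]\label{lem:dp}
For $q\in[0,1)$ and $a,b\ge0$,
\begin{equation}\label{eq:dp}
V(q,a^2+b)=\sup_{0\le c<\sqrt{1-q}}\Big\{ac+V\big(q+c^2,\ b+\xi'(q+c^2)-\xi'(q)\big)\Big\}.
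\end{equation}
In particular $V$ is nondecreasing in $r$. For bounded $r$,
\begin{equation}\label{eq:cont}
q-\eps\le q'\le q,\quad r'\ge r-\eps\quad\Longrightarrow\quad V(q',r')\ge V(q,r)-C\sqrt\eps .
\end{equation}
\end{lem}

\begin{proof}
Let $\zeta(t)=\xi(q+t)-\xi(q)+(b-\xi'(q))t$, and consider $G_\zeta(y)+ay_1$ on the sphere of radius $\sqrt{1-q}$. The squared length of its linear part tends to $a^2+b$, so its free energy tends to $\cP(\xi_{q,a^2+b};\beta)$.

Now write $y=(c,z)$. We have $G_\zeta(c,0)\to0$, and $G_\zeta(c,z)-G_\zeta(c,0)$ has covariance $(\zeta(c^2+\ip z{z'})-\zeta(c^2))/N$. Hence the free energy on the slice $y_1=c$ tends to $ac+\cP(\xi_{q+c^2,r'};\beta)$, with $r'=b+\xi'(q+c^2)-\xi'(q)$. The Lipschitz bound makes this uniform in $c$. The density of $y_1$ is proportional to $(1-c^2/(1-q))^{(N-3)/2}$, and Laplace's method gives \eqref{eq:dp}.

Taking $c=0$ gives monotonicity. Then \eqref{eq:cont} follows from H\"older continuity, because the logarithmic term decreases in $q$.
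\end{proof}

\subsection{Admissible random variables}

Let $K\ge1$. A variable $Y$ is \emph{$K$-admissible} if $|Y|\le K$ and $\bbE N^{Y^2/K^2}\le1+N^{-1}\log N$. This property survives decreasing $|Y|$. By convexity it survives sums, with the constants adding, and centering, with $K$ doubled.

Call a number \emph{visible} if its modulus exceeds $\vartheta=(\log N)^{-2}$. Write $\hat Y=Y\1_{|Y|>\vartheta}$ and $\check Y=Y-\hat Y$.

\begin{lem}\label{lem:basic}
Let $Y,Y_j,Y'_j$ be independent and $K$-admissible. Fix $\eps,D>0$ and let $N$ be large.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\bbE Y^2\le K^2/N$, $\ \bbE Y^4\le2K^4/(N\log N)$, $\ \bbP(\hat Y\ne0)\le K^2N^{-1}\log^4N$, and $\bbE|\hat Y|\le K^2N^{-1}\log^2N$. For $\lambda\in[0,1]$, $\ \bbE N^{\lambda(Y^2-\bbE Y^2)/K^2}\le N^{\lambda^2/N}$.
\item For a sum of at most $nN$ terms, $\bbP\big(|\sum_j(Y_j^2-\bbE Y_j^2)|>nuK^2\big)\le2N^{-n\min(u,u^2)/4}$.
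\end{enumerate}
Each of the following holds with probability at least $1-N^{-D}$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,start=3]
\item $|\sum_{j\le N}(\check Y_j^2-\bbE\check Y_j^2)|\le\eps$.
\item At most $D+1$ indices $j\le N$ have both $Y_j$ and $Y'_j$ visible. If the $Y_j$ are centered, then also $|\sum_{j\le N}\check Y_jY'_j|\le\eps$.
\item $|\sum_jc_jY_j|\le\eps$, provided the $Y_j$ are centered and $c$ is deterministic with $\norm c\le\log N$ and $\norm c_\infty\le\eps/(2K(D+1))$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), expand the exponential, use Markov's inequality, and use $e^{\lambda u}-1-\lambda u\le\lambda^2(e^u-1)$ for $u\ge0$. The upper tail in (b) follows with $\lambda=\min(u/2,1)$. The lower tail follows from the standard bound
\begin{equation}\label{eq:lowertail}
\bbP\Big(\sum_j(Z_j-\bbE Z_j)<-u\Big)\le\exp\Big(-\frac{u^2}{2\sum_j\bbE Z_j^2}\Big)
\end{equation}
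for independent $Z_j\ge0$.

The sums in (c) and (d) have terms of size $O(\vartheta)$, total variance $O(\vartheta^2)$ and total mean $o(1)$, so Bernstein's inequality applies. The probability that $n$ indices are doubly visible is at most $N^{-n+o(1)}$.

For (e), note that a centered $Z$ with $|Z|\le\kappa$ satisfies
\begin{equation}\label{eq:mgf}
\bbE e^{\lambda Z}\le\exp\big(\lambda^2e^{|\lambda|\kappa}\,\bbE Z^2\big).
\end{equation}
Use this for $Z=c_jY_j$ and $\lambda=\pm\eps^{-1}(D+1)\log N$. Then $e^{|\lambda|\kappa}\le\sqrt N$, and the product of the bounds tends to one.
\end{proof}

\section{Proof of the main theorems}

We drop the subscript $N$ from $H_N$ and $\Phi_{N,k}$. Constants $C$ may depend on $P$, $\beta$ and the admissibility constant. ``With high probability'' means with probability tending to one.

\subsection{Truncation and necessity of the hypothesis}\label{sec:trunc}

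Let the disorder be extensive. Replace $X_I$ by $X_I\1_{|X_I|\le K'}$ minus its mean. By (E1), the probability that some $|X_I|$ exceeds $K'$ is small for large $K'$. Otherwise, by (E3), each coupling of order $p$ changes by $o(N^{-p/2})$, so $H$ and $\nabla H$ change by $o(1)$ uniformly on the unit ball. By (E2) the new couplings are admissible. Also $N\bbP(|X_{N,p}|>1)\to0$, so $N$ times the new variance is $v_{N,p}+o(1)$. In proving the theorems we may therefore assume that
\begin{equation}\label{eq:standing}
\text{the $A_I$ are centered and $K$-admissible, and }\ N\bbE A_I^2=v_{N,|I|}\,|I|!/I! .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Sufficiency follows from the truncation and \eqref{eq:lip} below. Conversely, let $F_{N,\beta}$ be tight and put $\mathsf m=\max_{\norm x=1}|H(x)|$. On great circles $H$ is a trigonometric polynomial of degree at most $P$. By Bernstein's inequality for such polynomials, $H$ or $-H$ is at least $\mathsf m/2$ on a cap of radius $1/(2P)$. This cap has measure at least $e^{-CN}$, and $-H$ has the law of $H$. So $\mathsf m$ is tight.

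Flipping the sign of one layer preserves the law of $H$, so the supremum of each layer is tight as well. By polarization, so is $\max_e\sum_{j\notin e}X_{e+j}^2$, where $e$ runs over sets of size $p-1$. This gives (E1).

Let $n=\lfloor N/3\rfloor$. Fix a set $f$ of size $p-2$ and two disjoint $n$-sets avoiding it. For $i$ in the first, let $\Sigma_i=\sum_j\min(X_{f+i+j}^2,1)$, with $j$ ranging over the second. These $n$ sums are i.i.d.\ with a tight maximum, so $\bbP(\Sigma_i>C)\le1/n$ for some $C$ and all large $N$. As in the Hoffmann-J{\o}rgensen inequality, restart the sum each time it exceeds $C$. This gives $\bbP(\Sigma_i>l(C+1))\le n^{-l}$ for all $l$. For $\lambda=1/(4C+4)$ we get $\bbE N^{\lambda\Sigma_i}\le2N^{1/4}$, and taking $n$-th roots gives (E2).
\end{proof}

\subsection{The gradient at sparse vectors}

In this subsection $J$ and $e$ are sets. Consider a multilinear polynomial
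\[
\tilde H(y)=\ip hy+\sum_{2\le|J|\le P}a_Jy_J
\]
in at most $PN$ variables. Given $y$, write $j\prec i$ if $|y_j|>|y_i|$, or if $|y_j|=|y_i|$ and $j<i$. The field received by $i$ from earlier sites is
\[
W_i(y)=h_i+\sum_{e\ne\emptyset:\ j\prec i\ \forall j\in e}a_{e+i}\,y_e .
\]
Then $\tilde H(y)=\sum_iy_iW_i(y)$, and $W_i(y)=\partial_i\tilde H(y)$ if $y_i=0$.

We would like to bound $\sum_iW_i^2$ by its diagonal terms. This is false for sparse disorder, as one sees by spreading $y$ over the neighbors of one site. It becomes true when the square is replaced by the Huber function
\[
\psi_b(w)=\max_{|z|\le b}(2zw-z^2)=\begin{cases}w^2,&|w|\le b,\\ 2b|w|-b^2,&|w|>b.\end{cases}
\]
This function increases with $b$, and $\psi_b(w)\ge\min(|w|,b)^2=\psi_b'(w)^2/4$. Its derivative is $2$-Lipschitz. Let $\cM(t,\theta)$ be the set of vectors of norm at most one whose nonzero coordinates lie in $\{\pm t\theta^j:j\ge0\}$.

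\begin{lem}[Diagonal bound]\label{lem:key}
Given $K,M,D\ge1$, $\eps\in(0,1)$ and $\theta\in(1,2]$, there are $\kappa\in(0,1)$ and $T_0$ with the following property. Let the vector $h$, the index set $U$, and the numbers $t\ge T_0/\sqrt N$ and $\eta\le1$ be deterministic. Let the $a_J$ be independent and centered, with $\bbE a_J^2\le K^2/N$ and $|a_J|\eta^{|J|-2}\le\kappa$. Then for large $N$, with probability at least $1-N^{-D}$, every $y\in\cM(t,\theta)$ with $\norm y_\infty\le\eta$ satisfies
\begin{equation}\label{eq:key}
\sum_{i\in U}\psi_{M\max(|y_i|,t)}\big(W_i(y)\big)\le(1+\eps)\Big(\norm{h_U}^2+\sum_{e\ne\emptyset}y_e^2\sum_{i\in U\setminus e}a_{e+i}^2\Big)+\eps .
\end{equation}
For $|J|=2$, centering may be weakened to $\max_J|\bbE a_J|=o((N|U|)^{-1/2})$.
\end{lem}

\begin{proof}
Under the weaker assumption, centering changes the square roots of both sides of \eqref{eq:key} by $o(1)$, since $\sqrt{\psi_b}$ is $1$-Lipschitz. So we assume that all $a_J$ are centered. Put
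\[
\Gamma=\frac{4\theta(D+3)}{\eps(\theta-1)},\qquad\kappa=\frac1{12M\Gamma}.
\]
We add the coordinates of $y$ one level at a time, from large to small.

\emph{Step 1: one level.}
Fix a level $s=t\theta^j\le\eta$, and put $\rho=1/(Ns^2)\le T_0^{-2}$ and $\ell=\Gamma\log(1/\rho)$. Fix $z\in\cM(s,\theta)$ with $\norm z_\infty\le\eta$, and let $z^-$ be $z$ with the coordinates of modulus $s$ removed. Set
\[
\Psi_s(z)=\sum_{i\in U}\psi_{M\max(|z_i|,s)}(W_i(z)),\qquad\Psi^-=\Psi_{\theta s}(z^-).
\]
Condition on the $a_J$ with at most one index outside $\supp z^-$. This fixes $\Psi^-$ and all $W_i(z^-)$. Sites of $\supp z^-$ contribute equally to $\Psi_s(z)$ and $\Psi^-$. For the other sites $i\in U$,
\[
W_i(z)=W_i(z^-)+s\delta_i,\qquad\delta_i=\sum_eu_{e,i},\qquad u_{e,i}=a_{e+i}z_e/s,
\]
where $e\subset\supp z$ precedes $i$ and meets level $s$. Different pairs $(e,i)$ use different couplings, and none of these has been conditioned on. Moreover $|u_{e,i}|\le\kappa$ and $\sum_e\bbE u_{e,i}^2\le2K^2\rho$.

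Put $g_i=\psi_{Ms}'(W_i(z^-))/s$, so that $s^2\sum_ig_i^2\le4\Psi^-$. Put $Q_i=\delta_i^2-\sum_eu_{e,i}^2$. An increment $\psi_b(w+\Delta)-\psi_b(w)$ is at most $\psi_b'(w)\Delta+\Delta^2$, and also at most $2b|\Delta|$. Therefore
\begin{equation}\label{eq:step}
\Psi_s(z)\le\Psi^-+s^2\sum_{i,e}u_{e,i}^2+s^2\sum_iZ_i,\qquad Z_i=\min\big(g_i\delta_i+Q_i,\ 2M|\delta_i|\big).
\end{equation}

\emph{Step 2: an exponential moment.}
The second and fourth moments of $\delta_i$ are $O(\rho)$. Those of $Q_i$ are $O(\rho^2)$, because each monomial with nonzero mean contains at least two different variables, each at least twice. Hence
\[
\norm{g_i\delta_i+Q_i}_{L^3}^2\le C(g_i^2\rho^{2/3}+\rho^{4/3}).
\]
Since $e^{6M\ell\kappa}=\rho^{-1/2}$, inequality \eqref{eq:mgf} gives $\bbE e^{6M\ell|\delta_i|}\le4$ when $T_0$ is large. We have $\bbE Z_i\le0$, $|Z_i|\le|g_i\delta_i+Q_i|$, and $e^v\le1+v+v^2e^{v_+}$. H\"older's inequality now yields
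\begin{equation}\label{eq:expZ}
\bbE e^{\ell Z_i}\le\exp\big(C\ell^2(g_i^2\rho^{2/3}+\rho^{4/3})\big).
\end{equation}

\emph{Step 3: a weighted union bound.}
Summing coordinate by coordinate,
\[
\sum_{z\in\cM(s,\theta)}\ \prod_{i\in\supp z}(Nz_i^2)^{-2}\le\Big(1+\frac{2\rho^2}{1-\theta^{-4}}\Big)^{PN}\le e^{C_\theta N\rho^2}.
\]
Let $\omega(s,z)=(D+1)\log N+2\sum_{i\in\supp z}\log(Nz_i^2)+C_\theta N\rho^2$. There are $O(\log N)$ levels, so $\sum_{s,z}e^{-\omega(s,z)}\le N^{-D}$. By \eqref{eq:expZ} and Markov's inequality, with probability at least $1-N^{-D}$ every pair $(s,z)$ satisfies
\[
s^2\sum_iZ_i\le C\ell\big(\rho^{2/3}\Psi^-+\rho^{1/3}\big)+s^2\omega(s,z)/\ell .
\]
If $v\ge s$ and $\log(Ns^2)\ge2$, then $\log(Nv^2)/\log(Ns^2)\le1+\log(v/s)\le v/s$. Use this for $v=1$ and $v=|z_i|$. For large $T_0$ we obtain
\begin{equation}\label{eq:err}
s^2\sum_iZ_i\le\rho^{1/4}(1+\Psi^-)+\frac s\Gamma\big(D+1+2\norm z_1\big).
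\end{equation}

\emph{Step 4: summation over levels.}
Apply \eqref{eq:step} and \eqref{eq:err} at each level $s$, with $z$ the part of $y$ of modulus at least $s$. At the top level $\Psi^-\le\norm{h_U}^2$. The terms $s^2u_{e,i}^2$ add up to at most the double sum in \eqref{eq:key}. The levels not exceeding $v$ add up to at most $v\theta/(\theta-1)$. So the last terms of \eqref{eq:err} add up to at most $\theta(D+3)/(\Gamma(\theta-1))=\eps/4$. Finally $\sum_s\rho^{1/4}\le\eps/4$ for large $T_0$. This proves \eqref{eq:key}.
\end{proof}

We will count grid vectors using the following bound, valid for $\mathsf G\subset\R$ and $\lambda>0$:
\begin{equation}\label{eq:count}
\#\{x\in\mathsf G^n:\norm x\le1\}\le e^{\lambda N}\Big(\sum_{v\in\mathsf G}e^{-\lambda Nv^2}\Big)^n .
\end{equation}
The next lemma is a version of the norm bounds in \cite{ZZ,LL}. We include the short deduction.

\begin{lem}\label{lem:norm}
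Let $\tilde H=\sum_{|J|=r}a_Jy_J$, with $r\le P$, have at most $PN$ variables and independent, centered, $K$-admissible coefficients. Then $\sup_{\norm x\le1}|\tilde H(x)|\le C$ with probability at least $1-N^{-2}$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:basic}(b), all sums $\sum_ia_{e+i}^2$ are at most $C$. This settles $r=1$. For $r\ge2$, apply Lemma~\ref{lem:key} to $(\kappa/K)\tilde H$, with $M=\eta=1$, $D=3$, $\eps=1/2$, $t=T_0/\sqrt N$ and $U$ the whole index set.

Round the coordinates of $x$ toward zero. Use the grid of $\cM(t,\theta)$ for those of modulus at least $t$, and multiples of $(\theta-1)/\sqrt{PN}$ for the others. This moves $x$ by at most $2(\theta-1)$. By polarization, if $\theta$ is close to $1$ in terms of $P$, it suffices to bound $\tilde H$ at rounded points. There are $e^{O(N)}$ of them by \eqref{eq:count}.

Let $x$ be a rounded point and $y$ its large part. The monomials with at most one index outside $\supp y$ add up to $\sum_ix_iW_i(y)$. This is bounded by \eqref{eq:key}, since $2|x_iW_i|\le x_i^2+\psi_{\max(|y_i|,t)}(W_i)$. Each of the other monomials is at most $KT_0^2/N$, and their total variance is at most $K^2/N$. By Bernstein's inequality their sum exceeds $u\ge1$ in modulus with probability at most $2e^{-cuN}$. A union bound finishes the proof.
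\end{proof}

Group the monomials of $H$ by the multiplicities $\mathbf k=(k_1,\dots,k_r)$ of their indices $i_1<\dots<i_r$. Then $H(x)=\sum_{\mathbf k}\mathcal A_{\mathbf k}(x^{k_1},\dots,x^{k_r})$, where powers are taken coordinatewise and $\mathcal A_{\mathbf k}$ is an $r$-linear form with independent coefficients. By Lemma~\ref{lem:norm}, all these forms have bounded norm on an event $\cE$ of probability at least $1-1/N$. On $\cE$,
\begin{equation}\label{eq:lip}
|H|,\ \norm{\nabla H},\ \norm{\nabla^2H}_{\rm op}\le L\quad\text{on the unit ball},
\end{equation}
for a constant $L$.

Given $m\in\R^S$, define for nonempty sets $J\subset S^c$ and for $y\in\R^{S^c}$
\begin{equation}\label{eq:reduced}
a_J=\sum_{f\subset S}A_{f+J}\,m_f,\qquad h_i=a_{\{i\}},\qquad\tilde H(y)=\sum_Ja_Jy_J .
\end{equation}
Thus $H(m)+\tilde H(y)$ is $H(m+y)$ without the monomials that repeat an index outside $S$. For $k\ge2$, the map $y\mapsto y^k$ and its derivative have norm at most $k\norm y_\infty$. So on $\cE$, for $\norm{m+y}\le1$,
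\begin{equation}\label{eq:rep}
|H(m+y)-H(m)-\tilde H(y)|+\norm{\nabla_{S^c}H(m+y)-\nabla\tilde H(y)}\le C\norm y_\infty .
\end{equation}

\subsection{Bulk universality on slices}

From here until the last step of Section~\ref{sec:final}, $\beta<\infty$. Put $T=(\log\log N)^{1/4}$ and $t=T/\sqrt N$.

Fix $\eps\in(0,1)$, and let $\pi$ clip each coordinate to $[-2t/\eps,2t/\eps]$. Let $m\in\R^S$ have $q=\norm m^2<1$, and let $g\in\R^{S^c}$. Let $H^{\ge2}(y)$ be the part of $H(m+y)$ of degree at least two in $y\in\R^{S^c}$. With $\nu$ the uniform probability measure on the sphere of radius $\sqrt{1-q}$ in $\R^{S^c}$, define
\[
\mathcal D=\{y:\norm{y-\pi y}\le\eps\},\qquad
Z(S,m,g)=\int_{\mathcal D}\exp\big(\beta N[\ip g{\pi y}+H^{\ge2}(\pi y)]\big)\,\dd\nu(y).
\]

\begin{prop}\label{prop:slice}
Let $S,m,g$ be deterministic, with $|S|=o(N)$ and $\norm g\le L$. With probability at least $1-e^{-c_\eps N}$,
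\[
(\beta N)^{-1}\log Z(S,m,g)\le\cP(\xi_{q,\norm g^2};\beta)+C\eps .
\]
If $\norm g_\infty\le t$, the reverse inequality holds with $-C\eps$, with the same probability. These bounds are uniform in $S,m,g$ under a given $o(N)$ bound on $|S|$.
\end{prop}

\begin{proof}
Let $Z^{\rm G}$ be the same integral for Gaussian couplings $G_I$ with the variances of $A_I$.

\emph{Step 1: comparison of moments.}
The coefficient $\phi_I(y)$ of $A_I$ in the exponent contains two clipped coordinates. So $|\phi_I|\le B:=4\beta T^2/\eps^2$, and $\sum_I\phi_I^2\le P\beta^2N^2$. For $|\lambda|\le1$, view $\varphi=Z^\lambda$ as a function of the couplings. With $\langle\cdot\rangle$ the Gibbs average, $|\partial_I^3\varphi|\le CB\varphi\langle\phi_I^2\rangle$. Moving the $I$-th coupling by at most $2K$ changes $\varphi\langle\phi_I^2\rangle$ by a factor at most $e^{6KB}$.

Interpolate along $\sqrt u\,A+\sqrt{1-u}\,G$. Use Gaussian integration by parts in $G_I$ and a Taylor expansion in $A_I$. The second-order terms cancel, and
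\[
\Big|\frac{\dd}{\dd u}\bbE\varphi\Big|\le CBe^{6KB}\sum_I\bbE|A_I|^3\;\bbE\big[\varphi\langle\phi_I^2\rangle\big]\le\frac{CBe^{6KB}N}{\sqrt{\log N}}\,\bbE\varphi=o(N)\,\bbE\varphi
\]
by Lemma~\ref{lem:basic}(a). Together with Gaussian concentration, this gives
\[
\log\bbE Z^\lambda\le\lambda\,\bbE\log Z^{\rm G}+C\lambda^2N+o(N).
\]
Taking $\lambda$ small and of either sign, we get $|\log Z-\bbE\log Z^{\rm G}|\le\eps N$ with probability at least $1-e^{-c_\eps N}$.

\emph{Step 2: the Gaussian integral.}
Since $\log Z^{\rm G}$ concentrates, it suffices to estimate it with high probability. The Gaussian version of $H^{\ge2}$ has covariance
\[
N^{-1}\big[\xi(q+\ip y{y'})-\xi(q)-\xi'(q)\ip y{y'}\big].
\]
By the Gaussian Lipschitz bound, replacing $\pi y$ by $y$ on $\mathcal D$ costs $C\eps$. The integral over the whole sphere then has free energy $\cP(\xi_{q,\norm g^2};\beta)+o_\bbP(1)$. This proves the upper bound.

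For the lower bound we show that the Gibbs measure of this full Gaussian model gives $\mathcal D$ mass $1-o_\bbP(1)$. At a cost $C\eps$ we may assume that $g=0$ or $\norm g\ge\eps$. The disorder-averaged Gibbs measure is invariant under rotations fixing $g$. Under it, the component of $y$ along $g$ has coordinates at most $t/\eps$. The orthogonal component has a uniform direction in $g^\perp$, so its distance to the cube $[-t,t]^{S^c}$ is $o_\bbP(1)$, because $T\to\infty$. Hence $y\in\mathcal D$ with high probability.
\end{proof}

\subsection{Size and clusters of the exceptional set}

In this subsection $h_i$ and $a_J$ are independent and $K$-admissible, on at most $N$ sites. Hubs of order three or more have no effect on vectors with small coordinates.

\begin{lem}\label{lem:high}
Given $\eps,D>0$, there is $\eta>0$ such that for every deterministic $U$, with probability at least $1-N^{-D}$,
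\[
\sum_{|e|\ge2}y_e^2\sum_{i\in U\setminus e}(a_{e+i}^2-\bbE a_{e+i}^2)\le\eps\qquad\text{whenever }\norm y\le1,\ \norm y_\infty\le\eta .
\]
\end{lem}

\begin{proof}
Treat each size $|e|=r\ge2$ separately, and call the inner sum $R_e$. By Lemma~\ref{lem:basic}(b) we may assume that all $|R_e|\le C$.

For a set $Q$ of $n$ sites, $\sum_{e\subset Q}R_e=\sum_Jn_J(a_J^2-\bbE a_J^2)$, with $n_J\le P$ and at most $N\binom nr$ terms. Apply Lemma~\ref{lem:basic}(b) to $\sqrt{n_J}\,a_J$. The average of $R_e$ over $e\subset Q$ exceeds a given $\delta>0$ with probability at most $2N^{-c_\delta\binom nr}$. Since $r\ge2$, for large $n$ we can take a union bound over all $Q$.

If $\norm y^2\le\delta$, then $\sum_ey_e^2R_e\le C\delta$. Otherwise sample $n$ sites independently with probabilities $y_i^2/\norm y^2$. They are distinct except with probability $n^2\eta^2/\delta$. The average of $R$ over the $r$-subsets of the sample, counting zero for repeats, has expectation $r!\norm y^{-2r}\sum_ey_e^2R_e$. This is therefore at most $\delta+Cn^2\eta^2/\delta$. Choose $\delta$ and then $\eta$ small.
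\end{proof}

Quadratic hubs do affect such vectors, since $y$ may be spread over many of them. Let $\mathcal G$ be the graph of pairs $ij$ with $a_{ij}$ visible. For $\tau\in(0,1]$ define the exceptional set
\[
U(\tau)=\Big\{i:\ \max_j|\hat a_{ij}|>\tau\ \text{ or }\ \sum_j(\hat a_{ij}^2-\bbE\hat a_{ij}^2)>\tau\Big\}.
\]
Link two of its sites if their distance in $\mathcal G$ is at most two, and call the resulting components \emph{clusters}. The neighbors in $U(\tau)$ of any site lie in one cluster.

\begin{lem}\label{lem:cluster}
Given $\tau$ and $D$, there are $c>0$ and $n=n(\tau)$ such that the following hold with probability at least $1-N^{-D}$: $|U(\tau)|\le N^{1-c}$, every cluster has at most $n$ sites, and $h_i$ is visible for at most $n$ sites of $U(\tau)$.
\end{lem}

\begin{proof}
Put $\gamma=\tau^2/(2K^2)$. For large $N$, every $i\in U(\tau)$ satisfies $\sum_j(Y_{ij}^2-\bbE Y_{ij}^2)\ge\gamma K^2$, either with $Y_{ij}=a_{ij}\1_{|a_{ij}|>\tau}$ or with $Y_{ij}=\hat a_{ij}$. In the first case we use $\sum_j\bbE Y_{ij}^2\to0$.

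Fix a set $Q$ of $n$ sites and a bounded set $\mathcal T$ of pairs. If $Q\subset U(\tau)$, one of the two choices works on a subset $Q'$ of size at least $n/2$. Let $\Sigma=K^{-2}\sum_{i\in Q'}\sum_j(Y_{ij}^2-\bbE Y_{ij}^2)$ and $\lambda=\gamma/8$. Each pair occurs at most twice in $\Sigma$. By Lemma~\ref{lem:basic}(a), a pair of $\mathcal T$ contributes a factor at most $\bbP(\hat a_{ij}\ne0)+N^{-1}\log N$ to the expectation below, and
\[
\bbE\big[N^{\lambda\Sigma};\ \mathcal T\subset\mathcal G\big]\le N^{4\lambda^2|Q'|-|\mathcal T|+o(1)}.
\]
With $c=\gamma^2/64$, Markov's inequality gives
\[
\bbP\big(Q\subset U(\tau),\ \mathcal T\subset\mathcal G\big)\le N^{-2cn-|\mathcal T|+o(1)}.
\]

For $\mathcal T=\emptyset$ this bounds $\bbE\binom{|U(\tau)|}n$, and so $\bbP(|U(\tau)|>N^{1-c})\le N^{-cn+o(1)}$. A cluster of $n$ or more sites yields a tree in $\mathcal G$ with at most $2n$ vertices, $n$ of them in $U(\tau)$. The expected number of such trees is at most $N^{1-2cn+o(1)}$. Finally, $h$ is independent of $U(\tau)$. Given $|U(\tau)|\le N^{1-c}$, it has $n$ visible coordinates there with probability at most $N^{-cn+o(1)}$. Take $n$ large.
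\end{proof}

\subsection{Reduction to a finite core}

For $\norm x<1$ define the clipped functional
\[
\Theta^M(x)=H(x)+V\Big(\norm x^2,\sum_{i:\,x_i=0}\min(|\partial_iH(x)|,Mt)^2\Big).
\]
By \eqref{eq:cont} and \eqref{eq:lip}, on $\cE$ and uniformly in $M$,
\begin{equation}\label{eq:shrink}
|x_i'|\le|x_i|\ \ \forall i,\quad\norm{x-x'}\le\eps\quad\Longrightarrow\quad\Theta^M(x')\ge\Theta^M(x)-C\sqrt\eps .
\end{equation}

\begin{prop}\label{prop:core}
Given $k_0,M_0,D\ge1$ and $\eps_0>0$, there are $\eta>0$ and $k$ with the following property. Fix $S$ with $|S|\le k_0$ and $m\in\R^S$ with $\norm m<1$. On $\cE$, outside an event of probability $N^{-D}$,
\[
\Theta^{M_0}(m+y)\le\Phi_k+\eps_0
\]
for all $y\in\R^{S^c}$ with $\norm{m+y}<1$ whose nonzero coordinates have modulus in $[t,\eta]$.
\end{prop}

\begin{proof}
Let $q=\norm m^2$ and use the notation \eqref{eq:reduced}. The $a_J$ are independent, centered, and admissible with a constant depending on $k_0$. By \eqref{eq:standing} and the multinomial theorem, $N\bbE a_J^2=\xi^{(|J|)}(q)$. Put $\chi(s)=\xi'(q+s)-\xi'(q)-\xi''(q)s$. Taylor's formula gives
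\begin{equation}\label{eq:chi}
0\le\chi(\norm y^2)-\sum_{|e|\ge2}\xi^{(|e|+1)}(q)\,y_e^2\le C\norm y_\infty^2,
\end{equation}
where $e$ runs over sets.

We prove the bound with error $C\sqrt\eps$. In this proof $C$ may depend on $k_0$ and $D$, but not on $\eps$ or on the parameters chosen below. All lemmas are applied with the exponent $D+2P+1$ in place of $D$, which pays for every union bound over sites and fibers. In particular $\norm h^2\le C$ and $\sum_ia_{e+i}^2\le C$ for all $e$.

\emph{Step 1: a gap between scales.}
Let $M=\max(M_0,1/\eps)$ and $\theta=1+\eps$. Let $\tau_1$ be the smaller of $\eps$ and the constant $\kappa$ of Lemma~\ref{lem:key}, taken for twice the admissibility constant of the $a_J$. Define $\tau_{l+1}=\min(\tau_l,\eps/n(\tau_l))$ for $l\le\lceil\eps^{-2}\rceil$. We choose $\eta$ last, small in terms of all these numbers.

The sets $U(\tau_l)$ increase with $l$. So, given $y$, for some $l$ the part of $y$ on $U(\tau_{l+1})\setminus U(\tau_l)$ has norm at most $\eps$. By \eqref{eq:shrink} we may delete this part and round $y$ toward zero into $\cM(t,\theta)$. There are boundedly many values of $l$, so fix one and write
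\[
U=U(\tau_l),\qquad n=n(\tau_l),\qquad\kappa=\tau_{l+1}.
\]
Then $\kappa n\le\eps$ and $U(\kappa)\cap\supp y\subset U$.

Put $a^\circ_{ij}=a_{ij}\1_{|a_{ij}|\le\kappa}$, $a^\bullet_{ij}=a_{ij}-a^\circ_{ij}$ and $h_i^\circ=h_i\1_{|h_i|\le\kappa}$. The set $\mathcal B=\{i:|h_i|>\kappa\}$ has at most $C/\kappa^2$ elements. For $u\in\R^U$ define
\[
B(u)=\sum_{i<j}a^\bullet_{ij}u_iu_j,\qquad R(u)=\sum_ju_j^2\sum_i(a_{ij}^\circ)^2 .
\]
Let $W_i$ be built from $h^\circ$, $a^\circ$ and the $a_J$ with $|J|\ge3$. Both ends of a pair with $a^\bullet_{ij}\ne0$ lie in $U(\kappa)$. Hence, with $u=y_U$,
\begin{equation}\label{eq:split}
\tilde H(y)\le B(u)+\sum_iy_iW_i(y)+\eps .
\end{equation}

\emph{Step 2: the sites of $U$ gain no further energy.}
We claim that $\sum_{i\in U}y_iW_i(y)\le C\sqrt\eps$. Each site has at most $n$ neighbors in $U$, and $|y_i|\le|y_j|$ when $j\prec i$. So the visible $a^\circ_{ij}$ contribute at most $\kappa n\sum_jy_j^2\le\eps$.

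Let $W_i'$ be $W_i$ without these terms. Condition on $h$ and on all $\hat a_{ij}$, which fixes $U$. The $\check a_{ij}$ remain independent and admissible, with a doubled constant, and their means are $O(N^{-1}\log^2N)$. Since $|U|\le N^{1-c}$, Lemma~\ref{lem:key} applies to $W'$ with this set $U$.

We bound the right side of \eqref{eq:key}. By Lemmas~\ref{lem:cluster} and~\ref{lem:basic}(c),
\begin{equation}\label{eq:hU}
\norm{h^\circ_U}^2\le n\kappa^2+2\eps\le3\eps .
\end{equation}
The terms with $|e|=1$ add up to at most $2\eps$ by Lemma~\ref{lem:basic}(c). Those with $|e|\ge2$ add up to at most $2\eps$ by Lemma~\ref{lem:high}. So the left side of \eqref{eq:key} is at most $C\eps$. The claim follows from $2\sqrt\eps\,y_iW_i'\le\eps y_i^2+\psi_{M|y_i|}(W_i')$.

\emph{Step 3: the other sites are absorbed into the bulk.}
List $\supp y\setminus U$ as $i_1\prec\dots\prec i_d$, and put
\[
c_j=|y_{i_j}|,\qquad\alpha_j=\min(|W_{i_j}(y)|,Mc_j),\qquad q_j=q+\norm u^2+c_1^2+\dots+c_j^2 .
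\]
Apply Lemma~\ref{lem:key}, with the whole index set, to the restriction of $y$ to $i_j$ and its predecessors. This does not change $W_{i_1},\dots,W_{i_j}$. The sites $i_1,\dots,i_d$ are outside $U(\kappa)$, so by Lemma~\ref{lem:basic}(c) their rows have squared length at most $\xi''(q)+2\eps$. The terms with $|e|\ge2$ are bounded by Lemma~\ref{lem:high} and \eqref{eq:chi}. We obtain
\begin{equation}\label{eq:budget}
\alpha_1^2+\dots+\alpha_j^2\le\xi'(q_j)+w+C\eps,\qquad w=\norm{h^\circ}^2-\xi'(q)+R(u)-\xi''(q)\norm u^2 .
\end{equation}
Applied to $y$ itself, the lemma gives \eqref{eq:budget} for $j=d$, with $\sum_{i:y_i=0}\min(|W_i(y)|,Mt)^2$ added on the left. It also gives $\sum_jy_{i_j}W_{i_j}(y)\le\sum_jc_j\alpha_j+C\eps$, because
\[
c|v|\le c\min(|v|,Mc)+\psi_{Mc}(v)/(2M).
\]

Set $r_j=\xi'(q_j)+w+C_1\eps-\alpha_1^2-\dots-\alpha_j^2$ for $0\le j\le d$. Since $c_j\le\eta$, for a large constant $C_1$ inequality \eqref{eq:budget} gives $\alpha_j^2\le r_{j-1}$. So \eqref{eq:dp} applies with $a=\alpha_j$ and $b=r_{j-1}-\alpha_j^2$:
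\[
c_j\alpha_j+V(q_j,r_j)\le V(q_{j-1},r_{j-1}).
\]

If $y_i=0$ and $i\notin S\cup\mathcal B\cup U(\kappa)$, then $\partial_i\tilde H(y)=W_i(y)$. The excluded sites number $O(N^{1-c'})$ for some $c'>0$, so they contribute $o(1)$ to the clipped sum in $\Theta^{M_0}(m+y)$. By \eqref{eq:rep}, that sum is at most $r_d+C\eps$. Add the inequalities above over $j$, and use \eqref{eq:split}, Step~2 and \eqref{eq:cont}. We get
\begin{equation}\label{eq:ideal}
\Theta^{M_0}(m+y)\le H(m)+B(u)+V\big(q+\norm u^2,\ \norm{h^\circ}^2+R(u)+\chi(\norm u^2)\big)+C\sqrt\eps .
\end{equation}

\emph{Step 4: boundedly many clusters suffice.}
The triple $(\norm u^2,B(u),R(u))$ is additive over clusters and homogeneous of degree two on each. A cluster carries squared mass at most $n\eta^2$. So the clusters can be gathered into at most $\eta^{-2}+1$ groups, each of squared mass at most $2n\eta^2$. By Carath\'eodory's theorem for cones in $\R^3$, each group can be replaced by at most three of its clusters, rescaled, without changing the triple. We may therefore assume in \eqref{eq:ideal} that
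\[
|\supp u|\le k_1:=3n(\eta^{-2}+1),\qquad\norm u_\infty\le\eta':=\sqrt{2n}\,\eta .
\]

The triples of all such vectors in the unit ball of $\R^U$ lie in a bounded box. Cover it by finitely many closed cells of diameter $\eps$. In each cell that is attained, select a vector of least norm, as a measurable function of $(a_{ij})$. By \eqref{eq:cont}, we may assume in \eqref{eq:ideal} that $u$ is one of the selected vectors. There are boundedly many of these, and they are independent of $h$ and of the $a_J$ with $|J|\ge3$.

\emph{Step 5: a selected vector attains the bound.}
Fix a selected $u$ and let $Q=\supp u$. We have $|\sum_{i<j}a^\circ_{ij}u_iu_j|\le\kappa n+o(1)$, and $|\sum_{|J|\ne2}a_Ju_J|\le\eps$ by Lemma~\ref{lem:basic}(e). Thus $\tilde H(u)\ge B(u)-3\eps$.

For $i\notin S\cup Q$ write $\partial_i\tilde H(u)=h_i+g_i+z_i$, where $g_i=\sum_ja_{ij}u_j$ and $z_i=\sum_{|e|\ge2}a_{e+i}u_e$. Then $\norm g\le C\sqrt{k_1}$ and $\norm g_\infty\le Cn\eta'+o(1)$. Dropping the square of the $a^\bullet$ part,
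\[
\norm g^2\ge\sum_ju_j^2\sum_{i\notin Q}(a^\circ_{ij})^2+\sum_{j\ne j'}u_ju_{j'}\sum_{i\notin Q}a^\circ_{ij}(a^\circ_{ij'}+2a^\bullet_{ij'}).
\]
The first sum is at least $R(u)-n\kappa^2-o(1)$. For the second we use Lemma~\ref{lem:basic}(d), applied in advance to all pairs of rows with tolerance $\eps/k_1$. Products with an invisible factor contribute $O(\eps)$ in total. For each pair $j,j'$ there are at most $C$ other products, each of size at most $C\kappa$, and there are none unless $j$ and $j'$ share a cluster. These contribute at most $C\kappa n$. Hence $\norm g^2\ge R(u)-C\eps$.

Now restrict to $O=(S\cup Q\cup\mathcal B)^c$. By \eqref{eq:hU}, $\norm{h_O}^2\ge\norm{h^\circ}^2-3\eps$. Removing $\mathcal B$ changes $\norm g^2$ and $\ip hg$ by at most $C|\mathcal B|\norm g_\infty\le\eps$. Lemma~\ref{lem:basic}(e) gives $|\ip hg|\le\eps$ and, conditionally on $h$, $|\ip{(h+g)_O}z|\le\eps$.

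The $z_i$ are conditionally independent, and $\sum_i\bbE z_i^4\le C\eta'^2/\log N+C/N$. So \eqref{eq:lowertail} and \eqref{eq:chi} give $\norm{z_O}^2\ge\chi(\norm u^2)-2\eps$, except with probability $N^{-\eps^2/(C\eta'^2)}$. Altogether,
\[
\norm{\nabla_O\tilde H(u)}^2\ge\norm{h^\circ}^2+R(u)+\chi(\norm u^2)-C\eps .
\]
By \eqref{eq:rep} and \eqref{eq:cont}, the right side of \eqref{eq:ideal} is at most $\Theta(S\cup Q,m+u)+C\sqrt\eps$. Take $k\ge k_0+k_1$ for every value of $l$.
\end{proof}

\subsection{Proof of the finite-core formula}\label{sec:final}

Under $\mu_N$, the direction of $x_{S^c}$ is uniform and independent of $x_S$. The density of $x_S$ is proportional to $(1-\norm{x_S}^2)^{(N-|S|-2)/2}$. Suppose that $|S|=o(N)$, that $q=\norm m^2\le1-\delta$, and that $\eps$ is small in terms of $\delta$. Then Stirling's formula gives
\begin{equation}\label{eq:vol}
\begin{aligned}
\mu_N(\norm{x_S}^2\ge q)&\le(1-q)^{N/2}e^{o(N)},\\
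\mu_N(\norm{x_S-m}\le\eps)&\ge(1-q)^{N/2}e^{-C_\delta\eps N-o(N)}.
\end{aligned}
\end{equation}
Let $\mathcal F(S)$ be generated by the couplings with at most one index outside $S$, counted with multiplicity. It determines $\Theta(S,\cdot)$ and is independent of $H^{\ge2}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a small $\eps>0$. All inequalities are asserted on $\cE$.

\emph{Step 1: upper bound by sparse vectors.}
Let $M=\eps^{-2}$ and $\theta=1+\eps^2/2$. For $x$ on the sphere let $S=\{i:|x_i|\ge t\}$, so that $|S|\le N/T^2$. Round $x_S$ toward zero to $m\in\cM(t,\theta)$. By \eqref{eq:count} with $\lambda$ arbitrarily small, there are $e^{o(N)}$ possible $m$.

Let $q=\norm m^2$, and let $y$ be $x_{S^c}$ rescaled to length $\sqrt{1-q}$. Then $\norm{y-x_{S^c}}\le\eps$, so $y\in\mathcal D$ and $\norm{x-m-\pi y}\le3\eps$. Let $g$ be $\nabla_{S^c}H(m)$ clipped to $[-Mt,Mt]$. The part removed has $\ell^1$ norm at most $L^2/(Mt)$, so its inner product with $\pi y$ is at most $2L^2\eps$. Therefore
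\[
H(x)\le H(m)+\ip g{\pi y}+H^{\ge2}(\pi y)+C\eps .
\]
The points with a given $m$ thus contribute at most
\[
\mu_N(\norm{x_S}^2\ge q)\,e^{\beta N(H(m)+C\eps)}\,Z(S,m,g)
\]
to the partition function. Apply Proposition~\ref{prop:slice} conditionally on $\mathcal F(S)$, and take a union bound over $m$. For a small constant $\delta$, those $m$ with $q>1-\delta$ contribute at most $1$ in total, while $\Theta^M(0)\ge0$. So by \eqref{eq:vol}, with high probability,
\[
F_{N,\beta}\le\max_{x\in\cM(t,\theta),\ \norm x<1}\Theta^M(x)+C\eps .
\]

\emph{Step 2: from sparse vectors to finite cores.}
Put $\eta_0=1$. Given $\eta_l$, let $\eta_{l+1}\le\eta_l$ and $k^{(l)}$ come from Proposition~\ref{prop:core} with $k_0=\lceil\eta_l^{-2}\rceil$, $M_0=M$, $D=2k_0+1$ and $\eps_0=\eps$. There are $O(N^{2k_0})$ pairs $(S,m)$ with $|S|\le k_0$ and coordinates in $N^{-1}\mathbb Z$. So with high probability the conclusion holds for all of them, for every $l\le\eps^{-2}$.

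Let $x$ be as in Step~1. For some such $l$, the coordinates of modulus in $(\eta_{l+1},\eta_l]$ have norm at most $\eps$. Delete them, and round the larger ones toward zero into $N^{-1}\mathbb Z$. By \eqref{eq:shrink} and the proposition, $\Theta^M(x)\le\Phi_{k^{(l)}}+C\sqrt\eps$. With $k=\max_lk^{(l)}$, we conclude that $F_{N,\beta}\le\Phi_k+C\sqrt\eps$ with high probability.

\emph{Step 3: lower bound for a deterministic set.}
Let $S_0$ be deterministic with $|S_0|=o(N)$. We show that
\begin{equation}\label{eq:lower}
F_{N,\beta}\ge\sup_m\Theta(S_0,m)-C\eps\quad\text{with probability }1-O_\eps(1/\log N).
\end{equation}
The field of a core may be localized, in which case Proposition~\ref{prop:slice} gives no lower bound. We therefore move along the localized part of the field until it no longer matters.

Choose an $\mathcal F(S_0)$-measurable $m_0$ within $\eps$ of the supremum. Given $(S_j,m_j)$, reveal $\mathcal F(S_j)$ and set
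\[
q_j=\norm{m_j}^2,\qquad g_j=\nabla_{S_j^c}H(m_j),\qquad S_{j+1}=S_j\cup\{i:|g_{j,i}|>t\}.
\]
Stop if $\norm{g_j}>L$, which does not happen on $\cE$. Thus $|S_{j+1}|\le|S_j|+L^2N/T^2$. Split $g_j=g'+g''$, with $g'$ supported on $S_{j+1}$ and $g''$ off it. Let $c_j$ attain the supremum in \eqref{eq:dp} to within $\eps^3$, for $q=q_j$, $a=\norm{g'}$ and $b=\norm{g''}^2$. Put $m_{j+1}=m_j+c_jg'/a$. If $a=0$, take $c_j=0$ and $m_{j+1}=m_j$.

The unrevealed couplings are independent and have their original laws. The difference $H(m_{j+1})-H(m_j)-ac_j$ is linear in them, with variance $O(1/N)$. Also $g_{j+1}=g''+z$, where the $z_i$ are independent and centered, with
\[
N\bbE z_i^2=\xi'(q_{j+1})-\xi'(q_j),\qquad\bbE z_i^4\le C/(N\log N).
\]
Apply Chebyshev's inequality to this difference, to $\ip{g''}z$ and to $\norm z^2$. With probability $1-O_\eps(1/\log N)$ we get $\Theta(S_{j+1},m_{j+1})\ge\Theta(S_j,m_j)-2\eps^3$.

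Since $\sum_jc_j^2<1$, some $j\le\eps^{-2}$ has $c_j\le\eps$. For this $j$, \eqref{eq:dp} and \eqref{eq:cont} give
\[
\Theta(S_{j+1},m_j)=H(m_j)+V(q_j,b)\ge\Theta(S_j,m_j)-C\eps\ge\sup_m\Theta(S_0,m)-C\eps .
\]
The right side is at least $-C\eps$, so $q_j\le1-\delta$ for a constant $\delta>0$. The pair $(S,m)=(S_{j+1},m_j)$ has field $g''$ with $\norm{g''}_\infty\le t$. So the lower bound of Proposition~\ref{prop:slice}, used conditionally at each of the boundedly many steps, applies to it. Restrict the partition function to those $x$ with $\norm{x_S-m}\le\eps$ whose rescaled part $y$ lies in $\mathcal D$. There $\norm{x-m-\pi y}\le C\eps$. Now \eqref{eq:lip} and \eqref{eq:vol} give $F_{N,\beta}\ge\Theta(S,m)-C\eps$, which proves \eqref{eq:lower}.

\emph{Step 4: lower bound for the best core.}
Fix $k$. Color the sites uniformly with $R=\lfloor\log\log N\rfloor$ colors, independently of each other and of the disorder. With high probability all color classes have size at most $2N/R$. Since $R^k/\log N\to0$, \eqref{eq:lower} holds simultaneously for all unions $S_0$ of at most $k$ classes.

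Let $(S,m)$ attain $\Phi_k$ to within $\eps$, and let $S_0$ be the union of the classes that meet $S$. Given the disorder, $\norm{\nabla_{S_0\setminus S}H(m)}^2$ has mean at most $kL^2/R$. Hence $\Theta(S_0,m)\ge\Theta(S,m)-o_\bbP(1)$, and $F_{N,\beta}\ge\Phi_k-C\eps$ with high probability.

\emph{Step 5: zero temperature.}
In this step $C$ does not depend on $\beta\ge2$. Restricting to a cap of radius $1/\beta$ gives $0\le F_{N,\infty}-F_{N,\beta}\le C\beta^{-1}\log\beta$. The same holds for $\cP$. Replacing $m$ by $(1-1/\beta)m$ then shows that the values of $\Phi_k$ at $\beta$ and at $\infty$ differ by at most $C\beta^{-1/2}$, uniformly in $k$ and $N$. So the case $\beta=\infty$ follows.

Since $\Phi_k$ increases with $k$, undoing the truncation of Section~\ref{sec:trunc} completes the proof.
\end{proof}

\subsection{Evaluation of the formula}

We use the identities
\begin{equation}\label{eq:grad}
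\partial_iH(m)=\sum_{e\subset S}A_{e+i}\,m_e\quad(i\notin S),\qquad
\sum_{e\subset S}\frac{(|e|+1)!}{e!}\,v_{N,|e|+1}\,m_e^2=\xi'(\norm m^2),
\end{equation}
for $m\in\R^S$, where $e$ runs over nonempty multisets.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
For symmetric laws the truncated couplings equal the original ones outside an event of small probability. We discard that event.

\emph{Step 1: upper bound.}
Take $k_0$ large in Theorem~\ref{thm:main}, and consider $(S_0,m)$ with $|S_0|\le k_0$. Form $S$ by adding to $S_0$ every $i$ for which two of the $A_{e+i}$, $e\subset S_0$, are visible. By Lemma~\ref{lem:basic}(d), with high probability and for all such $(S_0,m)$, the size of $S$ is at most some $k=k(k_0)$, and
\[
\norm{\nabla_{S^c}H(m)}^2=\sum_{e\subset S_0}m_e^2\sum_{i\notin S}A_{e+i}^2+o(1).
\]
Define a template $\mathsf T$ on $S$ as follows. Let $a_I=|X_I|$. Let $r_e=\sum_{i\notin S}X_{e+i}^2$ if $e\subset S_0$, and $r_e=v_{N,|e|+1}$ otherwise.

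Apply \eqref{eq:dp} with $a=\norm{g'}$, where $g'=\nabla_{S\setminus S_0}H(m)$. For each $c$, test the template with the coordinatewise absolute value of $m+cg'/a$; if $a=0$ only $c=0$ is needed. By \eqref{eq:grad} this gives $\Theta(S_0,m)\le\val(\mathsf T)+o(1)$.

The entries of $\mathsf T$ are bounded. Replace each entry $x$ by $(\delta\lfloor x/\delta\rfloor-\delta)_+$. For small $\delta$ this costs at most $\eps/4$ and leaves boundedly many templates. For $e\not\subset S_0$, the factor $\bbP(\Sigma_{N,|e|+1}\ge r_e)$ now tends to one by Lemma~\ref{lem:basic}(b). Fix a nonempty subset $S'$ of the vertices of a given template, and take a union bound over its placements in $[N]$. By independence, the template arises with probability at most $2n_{\mathsf T}(S')$. So for large $\lambda$, with probability at least $1-\eps/4$, no template with $\min_{S'}n_{\mathsf T}(S')<1/\lambda$ arises.

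\emph{Step 2: lower bound.}
Take a template, of size $k'\le k$, that nearly attains $\Xi_{N,k}(\lambda)$. Its entries are bounded uniformly in $\lambda\ge1$. Indeed $N^p\bbP(|X_{N,p}|\ge a_I)\ge1$ for $|I|=p$, and $N^{p-1}\bbP(\Sigma_{N,p}\ge r_e)\ge1$ for $|e|=p-1$, so (E1) and Lemma~\ref{lem:basic}(b) apply.

Choose disjoint blocks $\mathcal V_1,\dots,\mathcal V_{k'}$ of $\lfloor\delta N/k\rfloor$ sites, with union $\mathcal V$. Call a map $\phi$ with $\phi(j)\in\mathcal V_j$ a \emph{copy} if
\[
X_{\phi(I)}\ge a_I\ \text{ for all }I,\qquad\sum_{i\notin\mathcal V}X_{\phi(e)+i}^2\ge(1-2\delta)r_e\ \text{ for all }e .
\]
These events are independent. Each has probability at least half the corresponding factor in $n_{\mathsf T}$. For the first kind this is symmetry, and for the second it is exchangeability and Markov's inequality.

Sort pairs of maps by the set $S'$ on which they agree. The variance of the number of copies, divided by its squared mean, is then at most $C_{k,\delta}\sum_{S'\ne\emptyset}1/n_{\mathsf T}(S')$. So a copy exists with probability $1-O_{k,\delta}(1/\lambda)$.

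Condition on the couplings inside $\mathcal V$ and on the lengths of the vectors $(X_{e+i})_{i\notin\mathcal V}$, $e\subset\mathcal V$, and select a copy. These vectors remain independent, with laws invariant under permutations and sign changes. So for the selected copy, the cosines of their mutual angles are $O_\bbP(N^{-1/2})$. By \eqref{eq:grad} and \eqref{eq:cont}, $\Phi_k\ge\val(\mathsf T)-C\sqrt\delta-o_\bbP(1)$. Choose $\delta$ small, then $\lambda$ large, and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix $k\ge P+1$ and $\kappa\in(0,1)$. Call $I$ a \emph{spike} if $|A_I|>\kappa$. Let $H^\bullet$ be the sum of the spike monomials, and let $A_e^\circ=(A_{e+i}\1_{|A_{e+i}|\le\kappa})_{i\notin e}$.

\emph{Step 1: structure of the disorder.}
The following hold with high probability.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item Spikes have no repeated index and are pairwise disjoint. Indeed, the expected number of violations is at most $N^{-1+o(1)}$.
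\item For $e\ne e'$, the inner product of $A_e^\circ$ and $A^\circ_{e'}$ over $i\notin e\cup e'$ is $O(\kappa)$, by Lemma~\ref{lem:basic}(d).
\item If \eqref{eq:four} holds for $p=|e|+1$, then $\norm{A_e^\circ}^2=v_{N,p}\,p!/e!+O(\kappa)$. Indeed, a coupling is then visible with probability at most $N^{-1-c'}$ for some $c'>0$. So every fiber has boundedly many visible entries, and Lemma~\ref{lem:basic}(c) handles the rest.
\item If $i$ belongs to a spike, then $\norm{A_i^\circ}^2=\xi''(0)+O(\kappa)$. Indeed, the expected number of spikes is at most $N^{o(1)}$. Apart from the spike itself, the row of $i$ is independent of it, and by Lemma~\ref{lem:basic}(b) it deviates with polynomially small probability.
\end{enumerate}
By (i) and Lemma~\ref{lem:basic}(b), $\max_i\norm{A_i^\circ}^2=\xi''(0)+w_N+O(\kappa)$. Together with (iii), this proves the last assertion of the theorem.

For $|S|\le k$ and $q=\norm m^2$, we have $H(m)=H^\bullet(m)+O_k(\kappa)$. By \eqref{eq:grad} and (i)--(iii),
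\[
\norm{\nabla_{S^c}H(m)}^2=\norm{\nabla_{S^c}H^\bullet(m)}^2+\xi'(q)+\sum_{i\in S}m_i^2\big(\norm{A_i^\circ}^2-\xi''(0)\big)+O_k(\kappa).
\]

\emph{Step 2: upper bound.}
If a vector $x$ has squared mass $s$ on the spike sites, then $H^\bullet(x)\le E_N(s)$. As in \cite{Kim26}, this follows from (i), the AM--GM inequality and the convexity of $E_N$.

Let $s$ be this mass for $m$. By (iv), the last sum in Step~1 is at most $(q-s)w_N+O(\kappa)$. Apply \eqref{eq:dp} with $a=\norm{g'}$ and $g'=\nabla_{S^c}H^\bullet(m)$. Since spikes are disjoint, for $a>0$ we have
\[
H^\bullet(m)+ac=H^\bullet(m+cg'/a)\le E_N(s+c^2).
\]
So $\Theta(S,m)$ is at most the supremum in \eqref{eq:two}, plus $O_k(\sqrt\kappa)$.

\emph{Step 3: matching lower bound.}
Given $s\le q$, spread squared mass $s$ evenly, with suitable signs, over a spike that attains $E_N(s)$. Put squared mass $q-s$ on a site that maximizes $\norm{A_i^\circ}$. There are two degenerate cases. If no spike attains $E_N(s)$, then $E_N(s)\le\kappa$, and we put all the mass on the site. If the site belongs to a spike, then $w_N=O(\kappa)$ by (iv), and we put all the mass on the chosen spike.

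In every case, Step~1 shows that the resulting core attains the expression in \eqref{eq:two} up to $O_k(\sqrt\kappa)$. Let $\kappa\to0$ and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ADK} J.~Alt, R.~Ducatez, A.~Knowles. Extremal eigenvalues of critical Erd\H os--R\'enyi graphs. \emph{Ann. Probab.} 49 (2021).
\bibitem{AB} F.~Augeri, A.~Basak. Large deviations of the largest eigenvalue of supercritical sparse Wigner matrices. arXiv:2304.13364.
\bibitem{Belius} D.~Belius. High temperature TAP upper bound for the free energy of mean field spin glasses. Preprint, 2022.
\bibitem{BK} D.~Belius, N.~Kistler. The TAP--Plefka variational principle for the spherical SK model. \emph{Comm. Math. Phys.} 367 (2019).
\bibitem{CH} P.~Carmona, Y.~Hu. Universality in Sherrington--Kirkpatrick's spin glass model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42 (2006).
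\bibitem{Chen} W.-K.~Chen. The Aizenman--Sims--Starr scheme and Parisi formula for mixed $p$-spin spherical models. \emph{Electron. J. Probab.} 18 (2013).
\bibitem{CS} A.~Crisanti, H.-J.~Sommers. The spherical $p$-spin interaction spin glass model: the statics. \emph{Z. Phys. B} 87 (1992).
\bibitem{Dia} S.~Diaconu. More limiting distributions for eigenvalues of Wigner matrices. \emph{Ann. Probab.} 51 (2023).
\bibitem{FKS} J.~Friedman, J.~Kahn, E.~Szemer\'edi. On the second eigenvalue of random regular graphs. \emph{STOC} 1989.
\bibitem{Han} Y.~Han. Deformed Fr\'echet law for Wigner and sample covariance matrices with tail in crossover regime. arXiv:2402.05590.
\bibitem{Kim25} T.~Kim. Heavy-tailed mixed $p$-spin spherical model: breakdown of ultrametricity and failure of the Parisi formula. arXiv:2506.23987.
\bibitem{Kim26} T.~Kim. A sharp universality dichotomy for the free energy of spherical spin glasses. arXiv:2601.08599.
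\bibitem{KS} M.~Krivelevich, B.~Sudakov. The largest eigenvalue of sparse random graphs. \emph{Combin. Probab. Comput.} 12 (2003).
\bibitem{LL} Z.~Lin, H.~Lu. Sharp fiber comparisons for random tensors. arXiv:2610.39389.
\bibitem{LP} K.~Lucca, L.~Pesenti. Norm bounds for sparse random tensors and spectral gap of random hypergraphs. arXiv:2607.07308.
\bibitem{Parisi} G.~Parisi. Infinite number of order parameters for spin-glasses. \emph{Phys. Rev. Lett.} 43 (1979).
\bibitem{SS} M.~Sawhney, M.~Sellke. Free energy universality of spherical spin glasses. arXiv:2408.13701.
\bibitem{SK} D.~Sherrington, S.~Kirkpatrick. Solvable model of a spin-glass. \emph{Phys. Rev. Lett.} 35 (1975).
\bibitem{Subag} E.~Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576.
\bibitem{Tal} M.~Talagrand. Free energy of the spherical mean field model. \emph{Probab. Theory Related Fields} 134 (2006).
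\bibitem{TY} K.~Tikhomirov, P.~Youssef. Outliers in spectrum of sparse Wigner matrices. arXiv:1904.07985.
\bibitem{ZZ} Z.~Zhou, Y.~Zhu. Sharp spectral norm concentration and regularization of sparse random tensors. arXiv:2609.20520.
\end{thebibliography}

\end{document}
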